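\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\XX}{\mathcal X}
\newcommand{\CS}{\mathcal S}
\newcommand{\NN}{\mathcal N}
\newcommand{\II}{\mathcal I}
\newcommand{\CC}{\mathcal C}
\newcommand{\rr}{\mathsf r}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\offd}{offd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Adaptive genotyping and the optimal data size\\ for population clustering with rare alleles}
\author{Claude}
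\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many genotypes must be read to sort $n$ individuals into two populations, when the entries may be chosen adaptively and further unlabelled individuals may be typed at the same price. Let $f$ be the allele frequency and $\kappa$ the divergence between the populations. Designs fixed in advance need about $n/\kappa+1/\kappa^2$ genotypes. We prove that the adaptive optimum is, up to logarithmic factors,
\[
\frac n\kappa+\frac{\sqrt n}{\kappa^{3/2}}+\min\Big\{\frac1{\kappa^2},\ \frac{\sqrt{nf}}{\kappa^2},\ \frac{nf^2}{\kappa^3}\Big\}
\]
for all $n,f,\kappa$. For small samples, adaptivity therefore saves a polynomial factor whenever alleles are polynomially rare, and the exponent of $1/\kappa$ falls from $2$ to $3/2$ through three regimes. Two rounds suffice. The lower bound holds for any number of rounds, and rests on a covariance bound for the posterior on an adaptively explored graph with arbitrary degrees.
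\end{abstract}

\section{Introduction}
We study the cost of classifying individuals by population of origin. The data form a binary matrix $X$, where $X_{ij}=1$ if individual $i$ carries the minor allele at marker $j$. The allele frequencies $\mu_j^{(1)},\mu_j^{(2)}$ in the two populations differ slightly, and the mean $\gamma$ of $(\mu_j^{(1)}-\mu_j^{(2)})^2$ is called the average quality of the markers.

Following \cite{CHRZ,BCFZ}, Zhou \cite{Zhou} measures cost by the data size $D=np$, for $n$ individuals and $p$ markers. She shows that semidefinite relaxations of MAX CUT classify most of the sample once $p\gamma$ and $np\gamma^2$ exceed a constant. This amounts to
\begin{equation}\label{eq:rect}
D\asymp n/\gamma+1/\gamma^2 .
\end{equation}
The second term is the phase change of Patterson, Price and Reich \cite{PPR}. It does not shrink with $n$, so comparing two individuals costs as much as clustering $1/\gamma$ of them.

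These results take a complete rectangle of data as given. If the aim is to minimize $D$, one could instead choose each entry after seeing the earlier ones, and spend part of the budget on individuals outside the sample. We determine what this freedom is worth. The answer depends on the allele frequency in a way that \eqref{eq:rect} does not suggest.

\subsection{Model and designs}
Fix $n\ge2$, $0<f\le1/2$ and $0<b\le1$. Individuals $i=1,2,\dots$ have independent uniform labels $u_i\in\{-1,1\}$. Markers $j=1,2,\dots$ have independent effects $v_j\sim N(0,1)$. Given these, the genotypes are independent, with
\begin{equation}\label{eq:model}
\PP(X_{ij}=1)=f(1+u_iz_j),\qquad z_j=2\Phi(bv_j)-1,
\end{equation}
where $\Phi$ is the standard normal distribution function. Put $\beta=\E z_j^2\asymp b^2$. Then $\gamma=4f^2\beta$, and the divergence
\[
\kappa:=fb^2\asymp\gamma/f
\]
has the order of the fixation index $F_{ST}$.

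The first $n$ individuals form the \emph{sample}, and the others form an unlabelled \emph{panel}. A procedure knows $n,f,b$. It reads at most $D$ entries of $X$, one at a time, and returns $\hat u\in\{-1,1\}^n$. Entries of the panel count towards $D$. The error is the fraction of the sample that is misclassified, minimized over the sign of $\hat u$. Let $D^*$ be the least $D$ for which expected error at most $1/10$ is attainable. A design is \emph{fixed} if its entries are chosen in advance.

\subsection{Contributions}
We make the following contributions: (a) we give two designs with two rounds each that beat every fixed design by polynomial factors; (b) we prove that these two and a fixed design are together optimal among all adaptive procedures, up to logarithmic factors (Theorem~\ref{thm:main}); (c) we show that the saving disappears without adaptivity or without the panel (Theorem~\ref{thm:fixed}).

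\noindent{\bf Organization.} Section~\ref{sec:approach} describes the approach, and Section~\ref{sec:theory} states the results and discusses related work. We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Sections~\ref{sec:reduction} to~\ref{sec:key}. Section~\ref{sec:conclusion} concludes. Two general lemmas are proved in the Appendix.

\noindent{\bf Notation.} We write $|\cdot|$ for the Euclidean norm, and $\norm\cdot$ and $\norm\cdot_F$ for the operator and Frobenius norms. The diagonal and off-diagonal parts of a matrix $B$ are $\diag(B)$ and $\offd(B)$, and $B_U$ consists of its rows in $U$. The letter $C$ denotes absolute constants. Let $L=C_0\log(n/\kappa)$ with $C_0$ large. We write $x\lesssim y$ if $x\le L^Cy$. An event holds with overwhelming probability (w.o.p.) if it fails with probability at most $Ce^{-20L}$.

\section{Approach and background}\label{sec:approach}
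\subsection{Roadmap}
A single genotype carries information of order $\kappa$. For a rare allele, nearly all of it lies in the fraction $f$ of entries that equal one. The markers carried by an individual lean towards her population, and the carriers of a marker lean towards the population it favours. An adaptive design can find these few rows or columns first and read only them afterwards.

For the lower bound, we show that the next genotype is almost unpredictable even when the labels of the sample are known. We regard individuals and markers as vertices of a graph and call those of large degree \emph{hubs}. Revealing the labels of all hubs would give away too much. Instead we control the paths of length at most three between hubs, and deduce that their labels have bounded second moments outside a few directions.

\subsection{Technical ingredients}
The first lemma bounds the covariance of an Ising model in an arbitrary field. Its leading terms are exact, which matters because they must cancel against the large degree of a hub.

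\begin{lemma}[\bf Ising covariance]\label{lem:ising}
Let $K$ be symmetric with zero diagonal and $\norm K\le1/8$. For every vector $x$, the measure on $\{-1,1\}^N$ proportional to $\exp(u^TKu/2+x^Tu)$ satisfies
\[
\operatorname{Cov}(u)\preceq I+K+C\big(K^2+\diag(K^2)\big).
\]
\end{lemma}

The second lemma turns bounds on cuts into a spectral bound with a few large weights. Let $\CC_k$ be the set of vectors with entries in $\{-1,0,1\}$ and at most $k$ nonzero entries.

\begin{lemma}[\bf Weights]\label{lem:weights}
Let $R\le h\le e^L$ be positive integers, and let $Q$ be a symmetric matrix of order at most $h$. Suppose $|c^TQc'|\le\lambda\sqrt{kk'}$ whenever $c\in\CC_k$, $c'\in\CC_{k'}$ and $R\le k\le k'\le h$. Then
\begin{equation}\label{eq:groth}
|\tr(Q\Sigma)|\le CL^2\lambda\big(\tr\Sigma+R\max_a\Sigma_{aa}\big)\quad\text{for all }\Sigma\succeq0.
\end{equation}
Moreover, $\pm Q\preceq CL^2\lambda W$ for some diagonal $W\succeq I$ with $\tr(W-I)\le2R$.
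\end{lemma}

\section{Theory}\label{sec:theory}
\subsection{Main theorems}
\begin{theorem}[\bf Optimal data size]\label{thm:main}
For all $n\ge2$, $0<f\le1/2$ and $0<b\le1$, we have $\mathcal D\lesssim D^*\lesssim\mathcal D$, where
\[
\mathcal D=\frac n\kappa+\frac{\sqrt n}{\kappa^{3/2}}+\min\Big\{\frac1{\kappa^2},\ \frac{\sqrt{nf}}{\kappa^2},\ \frac{nf^2}{\kappa^3}\Big\}.
\]
The upper bound is attained in at most two rounds, by a procedure that classifies the whole sample correctly with probability at least $0.9$.
\end{theorem}

\begin{theorem}[\bf Restricted designs]\label{thm:fixed}
For fixed designs with a panel, and for adaptive designs without one, the optimal data size is $n/\kappa+1/\kappa^2$ up to a factor $L^C$.
\end{theorem}

Substituting $f=\kappa^\alpha$ in Theorem~\ref{thm:main} gives the following.

\begin{corollary}[\bf Three regimes]\label{cor:phases}
Fix $n$ and $0<\alpha\le1$, and let $f=\kappa^\alpha$ with $\kappa\to0$. Then
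\[
\frac{\log D^*}{\log(1/\kappa)}\longrightarrow
\begin{cases}
2-\alpha/2,&0<\alpha\le2/3,\\
3-2\alpha,&2/3\le\alpha\le3/4,\\
3/2,&3/4\le\alpha\le1.
\end{cases}
\]
\end{corollary}

\noindent{\bf Remarks.} Up to logarithmic factors, adaptivity helps exactly when $nf$ is small, that is, when a typical minor allele is absent from the sample. At a given divergence, rare alleles are then more useful than common ones, although the two are equally useful to a fixed design. The cheapest way to compare two individuals involves typing many others, whose origins are also unknown.

\subsection{Related work}
The results of \cite{CHRZ,BCFZ,Zhou} concern complete data matrices, as does the threshold of Florescu and Perkins \cite{FP} for sparse bipartite block models. Adaptive sampling for community detection has been studied with repeated observations \cite{YP}, noisy pair queries \cite{MS} and a limited number of oracle calls \cite{BMOT}. Those works aim to classify the whole pool of vertices, a setting in which Theorem~\ref{thm:fixed} leaves no polynomial saving.

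The closest precedent is in property testing. Bogdanov and Trevisan \cite{BT} prove lower bounds of order $\varepsilon^{-2}$ for nonadaptive and $\varepsilon^{-3/2}$ for adaptive tests of bipartiteness. Gonen and Ron \cite{GR} nearly attain the latter on graphs of low degree; see also the subgraph query problem \cite{CFGH}. The endpoint $\alpha=1$ of Corollary~\ref{cor:phases}, where one allele reveals a constant amount of information, is the same birthday phenomenon. To our knowledge, the behaviour for weak alleles and the dependence on $n$ are new. Choosing markers from one individual's genome is established practice in genetics \cite{Pat12}.

Lemma~\ref{lem:ising} combines the Poincar\'e inequality of \cite{EKZ} with a conditional centering as in \cite{Cha}. Lemma~\ref{lem:weights} adapts the use of Grothendieck's inequality and factorization in \cite{GV,LLV}. We also borrow the passage from cuts to spectra in \cite{BL} and the method of mixtures \cite{PKL}.

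\section{Proof of the upper bounds}\label{sec:upper}
Let $\xi_{ij}=(X_{ij}-f)/\sqrt f$. Given all labels and effects, it has mean $\sqrt f\,u_iz_j$ and second moment at most $2$. Each design below produces a statistic $S_a$ for each individual $a$ in the sample. By Chebyshev's inequality, its sign equals $u_a$, up to a common sign, with probability at least $0.8$. A majority over $C\log n$ repetitions then classifies everyone with probability at least $0.95$.

\noindent{\bf Design 1: fixed.} For $k=1,2,4,\dots<n$, type the first $\min(2k,n)$ individuals at $p$ fresh markers. Suppose the first $k$ labels have been found up to a common sign. For $k<a\le2k$, use $S_a=\sum_j\xi_{aj}\sum_{i\le k}u_i\xi_{ij}$. Given $u$, its $p$ terms are independent, with mean $kf\beta u_a$ and second moment at most $2(2k+k^2f\beta)$. So $p=\lceil C/(k\kappa^2)+C/\kappa\rceil$ suffices. The total cost is $\lesssim n/\kappa+1/\kappa^2$.

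This proves the upper bound of Theorem~\ref{thm:fixed}, and that of Theorem~\ref{thm:main} when $nf\ge1$. From now on let $nf<1$.

\noindent{\bf Selection.} Type individual $a$ at $\lceil100k/f\rceil$ fresh markers, and let $\mathcal M_a$ consist of the first $k$ that she carries. This succeeds with probability at least $0.98$. Given $u_a$, the retained $z_j$ are independent with density $1+u_az$ relative to their original law. They have mean $\beta u_a$ and second moment $\beta$. In the same way, $O(l/f)$ reads of a marker $0$ find $l$ carriers in the panel. Given $z_0$, their labels are independent with mean $z_0$.

\noindent{\bf Design 2: select markers.} In the first round, select $k$ markers for each $a\le n$, and $nk$ markers for one panel individual, indexed by $0$ and shared by all repetitions. In the second round, type $l=\lceil1/f\rceil$ fresh panel individuals at all selected markers. Put
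\[
y_a=\Big(\sum_{j\in\mathcal M_a}\xi_{ij}\Big)_i\in\mathbb R^l,\qquad S_a=y_a^Ty_0 .
\]
Given all labels, $y_a$ and $y_0$ are independent. The mean of $y_a$ is $|\mathcal M_a|\sqrt f\beta u_a(u_i)_i$, and its covariance is at most $|\mathcal M_a|(2+fl)I\preceq4|\mathcal M_a|I$. Hence
\[
\E S_a=u_au_0\,nk^2f\beta^2l,\qquad
\frac{\Var S_a}{(\E S_a)^2}\le\frac{16}{nk^2f^2\beta^4l}+\frac8{kf\beta^2l}.
\]
Take $k=\lceil C/(\beta^2\sqrt{nf})\rceil$. One repetition costs $O(nk/f)=O(\sqrt{nf}/\kappa^2)$.

\noindent{\bf Design 3: select markers and individuals.} Fix a marker $0$, shared by all repetitions. With probability at least $0.99$ it satisfies $z_0^2\ge\beta/C$. In the first round, select $l=nk$ of its carriers, and $k$ markers for each $a\le n$. In the second round, type the carriers at all selected markers. Put $S_a=\sum_i\sum_{j\in\mathcal M_a}\xi_{ij}$. Given $z_0$ and $u_a$,
\[
\E S_a=u_az_0\,kl\sqrt f\beta,\qquad
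\Var S_a\le2kl+f\,(kl\beta+k^2l\beta^2+kl^2\beta z_0^2).
\]
Thus $\Var S_a/(\E S_a)^2\le C/(klf\beta^3)+C/(k\beta)$. Take $k=\lceil C(nf\beta^3)^{-1/2}\rceil$. One repetition costs
\[
O(nk/f+nkl)=O\big(\sqrt n\,\kappa^{-3/2}+nf^2\kappa^{-3}\big).
\]
The cheaper of Designs 2 and 3 gives the upper bound of Theorem~\ref{thm:main}. \qed

\section{Reduction: proof of the lower bounds}\label{sec:reduction}
We may assume that the procedure is deterministic, reads exactly $D\le3n/\kappa^2$ distinct entries $(i_t,j_t)$, and takes fresh individuals and markers in order. Then at most $2(n+D)\le e^L$ individuals and markers are involved. We call them vertices, and write $\sigma=(u,v)$.

\noindent{\bf A Gaussian representation.} Take independent $\chi_{ij}\sim\mathrm{Bernoulli}(2f)$ and $Z_{ij}\sim N(0,1)$. Model \eqref{eq:model} is realized by
\[
Y_{ij}=bu_iv_j+Z_{ij},\qquad X_{ij}=\chi_{ij}\mathbf 1\{Y_{ij}>0\}.
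\]
Let $\F_t$ be generated by $u_1,\dots,u_n$ and by $(\chi_{ij},\chi_{ij}Y_{ij})$ for the first $t$ entries read. Write $\av\cdot_t=\E[\,\cdot\mid\F_t]$.

At a given time, the \emph{edges} are the entries read so far with $\chi_{ij}=1$. Let $J$ be the symmetric matrix on the vertices with $J_{ij}=bY_{ij}$ on edges and zero elsewhere. Put $r_x=b^2\deg(x)$ and $\rr=\diag(r_x)$. The posterior density is proportional to
\begin{equation}\label{eq:post}
\exp\Big(\sum_{i,j}u_iJ_{ij}v_j-\frac12\sum_j(1+r_j)v_j^2\Big),
\end{equation}
with $u_1,\dots,u_n$ held fixed. Given $u$, the $v_j$ are independent Gaussians with means $F_j=\sum_iJ_{ij}u_i/(1+r_j)$ and variances $1/(1+r_j)$.

Given $\sigma$, the noise variables at a vertex are independent Gaussians in the order in which they are read. So outside an event of probability $e^{-L^2/C}$, at all times and vertices,
\begin{equation}\label{eq:tails}
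\begin{gathered}
|v_j|,\ |Y_{ij}|\le L,\qquad F_j^2\lesssim r_j,\qquad \tanh^2\Big(\sum_jJ_{ij}v_j\Big)\lesssim r_i,\\
\sum_iJ_{ij}^2-r_j\lesssim b^2\sqrt{\deg(j)}+b^4\deg(j).
\end{gathered}
\end{equation}
Both $v_j$ and $F_j$ have fourth moment at most $3$, so this event is negligible in the expectations below.

\begin{lemma}[\bf Prediction bound]\label{lem:fano}
For a stopping time $T\le D$, put $\II_T=2f\,\E\sum_{t\le T}\av{u_{i_t}z_{j_t}}_{t-1}^2$. The expected error is at least $1/4-\sqrt{\II_T/(2n)}-\PP(T<D)$.
\end{lemma}

\begin{proof}
For fixed $\hat u$ and uniform labels, the error has mean at least $1/4$, and changing one label changes it by at most $1/n$. By the bounded differences and Donsker--Varadhan inequalities, an estimator whose mutual information with $(u_1,\dots,u_n)$ is $\II$ has expected error at least $1/4-\sqrt{\II/(2n)}$.

After time $T$, replace the genotypes by independent $\mathrm{Bernoulli}(f)$ variables. This affects the output with probability at most $\PP(T<D)$. The relative entropy of $\mathrm{Bernoulli}(f(1+x))$ from $\mathrm{Bernoulli}(f)$ is at most $2fx^2$. By the chain rule and convexity, the modified genotypes have $\II\le\II_T$.
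\end{proof}

\noindent{\bf Two direct bounds.} Since $|z_j|\le b|v_j|$, we have
\begin{equation}\label{eq:first}
\II_D\lesssim\kappa D.
\end{equation}
Next, just before $(i,j)$ is read, condition on all coordinates of $\sigma$ other than $u_i$ and $v_j$. These two are then independent. The mean of $z_j$ is at most $b|F_j|$ in absolute value. For $i>n$, the mean of $u_i$ is $\tanh(\sum_{j'}J_{ij'}v_{j'})$. Apply Jensen's inequality and \eqref{eq:tails}, and sum over all pairs using the final degrees. The number of edges is $\mathrm{Binomial}(D,2f)$, so
\begin{equation}\label{eq:second}
\II_D\lesssim\kappa\,\E\Big[\Big(n+\sum_{i>n}r_i\Big)\sum_jr_j\Big]\lesssim n\kappa^2D+\kappa^3D^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The term $n/\kappa$ follows from \eqref{eq:first}. Without a panel, \eqref{eq:second} reads $\II_D\lesssim n\kappa^2D$, which gives the term $1/\kappa^2$. For a fixed design, condition on all labels except $u_a$, and read row $a$ last. The information about $u_a$ is at most $2\kappa\sum_j\E F_j^2\le2\kappa\sum_j\E r_j\le4\kappa^2D$. The labels are independent, so $\II\le4n\kappa^2D$, and the first paragraph of the preceding proof applies.
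\end{proof}

Bounds \eqref{eq:first} and \eqref{eq:second} do not involve $f$. The dependence on $f$ comes from the next result. Put $\eta=L^{-C_\star}$ and $\delta=\eta^4$, where $C_\star$ is a large absolute constant chosen last. The constants hidden in $\lesssim$ in Sections~\ref{sec:prop} and~\ref{sec:key} do not depend on $C_\star$.

\begin{proposition}\label{prop:main}
If $nf\le2$ and
\begin{equation}\label{eq:range}
\frac n{\delta\kappa}\le D\le\delta\min\Big\{\frac{\sqrt{nf}}{\kappa^2},\frac{nf^2}{\kappa^3}\Big\},
\end{equation}
then the expected error exceeds $1/10$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:fano} with \eqref{eq:first} and \eqref{eq:second} gives $D^*\gtrsim n/\kappa$ and $D^*\gtrsim\min\{\kappa^{-2},\sqrt n\kappa^{-3/2}\}$. Since $\sqrt n\kappa^{-3/2}$ is the geometric mean of $n/\kappa$ and $\kappa^{-2}$, this accounts for the first two terms of $\mathcal D$.

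For $nf\le2$, Proposition~\ref{prop:main} gives the third term, unless \eqref{eq:range} contains no integer. In that case the third term is already $\lesssim n/\kappa$. For $nf>2$, averaging shows that a successful procedure also succeeds on some subset of $\lceil1/f\rceil$ individuals, with the others regarded as panel. The previous case and $\kappa\le f$ then give $D^*\gtrsim\kappa^{-2}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:main}}\label{sec:prop}
\noindent{\bf Parameters.} Define
\[
m=4fD,\quad d=\lfloor\eta/b^2\rfloor,\quad h=\lceil3b^2m/\eta\rceil,\quad R=\lceil n+b^2h/\eta\rceil,\quad \rho_k=b^2(1+fk),\quad\rho=\rho_h .
\]
By \eqref{eq:range}, each of $b^2$, $\kappa^2D$ and $n/(\kappa D)$ is at most $2\delta$, and each of $\kappa b^4D$ and $\kappa^3b^2D^2$ is at most $\delta n$. Also
\[
R\le C\eta^{-2}(n+\kappa b^2D),\qquad\rho+R/h\le C\eta^{-1}\big(b^2+\kappa^2D+n/(\kappa D)\big).
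\]
It follows that
\begin{gather}
\rho\le\eta,\qquad R\le h,\qquad R(\rho+R/h)\le C\eta n,\label{eq:par1}\\
\rho_kh\le2\eta k\quad\text{and}\quad\rho_kb^2m\le\eta^2k\qquad\text{for }R\le k\le h.\label{eq:par2}
\end{gather}

\noindent{\bf Stopping.} Let $M_{ij}(t)=\av{u_iv_j}_t$. Write $\chi_t,Y_t$ for the variables of the $t$-th entry, and put
\[
\mu_t=\av{Y_t\mathbf 1\{|Y_t|\le L\}}_{t-1},\qquad V_t=\sum_{s\le t}\chi_s\mu_s^2 .
\]
Then $\mu_t$ differs from $bM_{i_tj_t}(t-1)$ by at most $e^{-L^2/C}$ in mean square. Let $T$ be the first time at which $V_t\ge n$ or $t=D$. Thus $V_T\le n+L^2$.

Quantities without a time argument now refer to time $T$. Since $fD\ge1/\delta$, w.o.p.\ there are at most $m$ edges. By \eqref{eq:tails} and Markov's inequality, w.o.p.
\begin{equation}\label{eq:mom}
\max_x\av{\sigma_x^2}\lesssim1,\qquad\sum_j\av{F_j^2}\lesssim h.
\end{equation}

\noindent{\bf Hubs.} Let $\HH$ consist of the sample and all vertices of degree greater than $d$. Then $|\HH|\le h$. The remaining vertices are \emph{light} and form the set $\LL$. They satisfy $r_x\le\eta$. Put $A=J_{\LL\LL}$ and $B=J_{\LL\HH}$. We fix a small absolute constant $\varepsilon$ before choosing $C_\star$. The next two lemmas are proved in Section~\ref{sec:key}.

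\begin{lemma}[\bf Paths between hubs]\label{lem:paths}
The following hold w.o.p.

(a) There is a diagonal $W=\diag(w_a)\succeq I$ on $\HH$ with $\tr(W-I)\le CR$ such that, for $\hat B=BW^{-1/2}$, the matrices
\[
A,\quad W^{-1/2}J_{\HH\HH}W^{-1/2},\quad\offd(\hat B^T\hat B),\quad L\rr^{1/2}\hat B,\quad A\hat B,\quad\hat B^TA\hat B,\quad B_U\ \ (|U|\le d)
\]
have norm at most $\varepsilon$. Also $(B^TB)_{jj}\le r_j+\varepsilon w_j$ for every marker $j\in\HH$.

(b) If $|U|\le2h$ and $\Sigma\succeq0$, then $\tr(B_U\Sigma B_U^T)\lesssim\tr\Sigma+R\max_a\Sigma_{aa}$. All but $h$ rows of $B$ have squared norm $\lesssim\rho$.
\end{lemma}

Let $\psi=B\sigma_\HH$ be the field that the hubs exert on the light vertices, extended by zero on $\HH$. Put $\zeta=\sigma-\psi$.

\begin{lemma}[\bf Posterior second moments]\label{lem:post}
W.o.p., every orthogonal projection $\Pi$ satisfies $\av{|\Pi\zeta|^2}\le C\rank\Pi+L^CR$.
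\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We claim that w.o.p.
\begin{equation}\label{eq:claim}
\sum_{i,j}(|M_{ij}|-\tau)_+^2\lesssim Rh,\qquad\text{where }\ \tau^2=L^C\frac Rh\Big(\rho+\frac Rh\Big).
\end{equation}
We use the inequality $\norm{\av{xy^T}}_F^2\le\norm{\av{xx^T}}\av{|y|^2}$, valid for any random vectors $x,y$. Put $\Omega=\av{\psi\psi^T}$. By Lemma~\ref{lem:paths}(a) and \eqref{eq:mom},
\[
\tr\Omega\le\sum_{a\in\HH}\big((B^TB)_{aa}+\varepsilon w_a\big)\av{\sigma_a^2}\lesssim h.
\]
By Lemma~\ref{lem:post}, $\norm{\av{\zeta\zeta^T}}\lesssim R$. Now write
\[
M_{ij}=\av{u_iF_j}=\av{\zeta_iF_j}+\av{\psi_i(F_j-v_j)}+\av{\psi_i\zeta_j}+\Omega_{ij}.
\]
The second term is $0$ or $-J_{ij}/(1+r_j)$. So each of the first three matrices has squared Frobenius norm $\lesssim Rh$, and it remains to treat $\Omega$.

Since $\zeta_\HH=\sigma_\HH$, Lemma~\ref{lem:post} splits $\av{\sigma_\HH\sigma_\HH^T}$ spectrally as $\Sigma_1+\Sigma_2$, with $\norm{\Sigma_1}\le C$ and $\tr\Sigma_2\lesssim R$. Both parts are positive semidefinite, so their diagonal entries are $\lesssim1$. For $|U|\le2h$, Lemma~\ref{lem:paths}(b) gives $\norm{B_U}^2\lesssim R$ and $\tr(B_U\Sigma_2B_U^T)\lesssim R$. Hence $\norm{\Omega_{UU}}\lesssim R$. With the bound on the rows of $B$, it also follows that $\Omega_{xx}\lesssim\rho+R/h$ outside a set $U_0$ of at most $2h$ vertices.

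The rows of $\Omega$ in $U_0$ have total squared norm at most $\norm{\Omega_{U_0U_0}}\tr\Omega\lesssim Rh$. In any other row $x$, the $h$ entries of largest modulus have squared sum $\lesssim R\,\Omega_{xx}$, which totals $\lesssim Rh$ over all $x$. The remaining entries have square $\lesssim R\,\Omega_{xx}/h$, so they are at most $\tau$ in modulus. This proves \eqref{eq:claim}.

Each entry is read at most once, and $(|M_{ij}(t)|-\tau)_+$ is a submartingale with fourth moment at most $3$. By Doob's inequality, $\kappa D\le h$, $\kappa h\le\rho$ and \eqref{eq:par1},
\[
\kappa\,\E\sum_{t\le T}M_{i_tj_t}(t-1)^2\lesssim\kappa D\tau^2+\kappa Rh\lesssim R(\rho+R/h)\lesssim\eta n.
\]
Therefore $\E V_T\lesssim\eta n$, and $\PP(T<D)\lesssim\eta$. Since $z_j=\sqrt{2/\pi}\,bv_j+O(b^3|v_j|^3)$, we also get $\II_T\lesssim\eta n+\kappa b^4D\lesssim\eta n$. For large $C_\star$, Lemma~\ref{lem:fano} completes the proof.
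\end{proof}

\section{Proof of key lemmas for Proposition~\ref{prop:main}}\label{sec:key}
We first record a maximal inequality. Its failure probability permits union bounds over $O(k)$ vertices.

\begin{lemma}\label{lem:mart}
Let $a_t$ be $\F_{t-1}$-measurable vectors, and put $N(t)=\sum_{s\le t}\chi_sY_sa_s$ and $Q=\sum_{s\le T}\chi_sa_sa_s^T$. Fix $k\ge n$, $q>0$ and an absolute constant $C_1$. Outside an event of probability $e^{-C_1Lk}$, the conditions $\max_t|Y_t|\le L$, $\norm Q\le q$ and $\tr Q\le qk$ imply
\[
\sum_y\max_{t\le T}N_y(t)^2\lesssim qk.
\]
\end{lemma}

\begin{proof}
Let $N'$ be $N(T)$ with $Y_s$ replaced by $Y_s\mathbf 1\{|Y_s|\le L\}-\mu_s$. Hoeffding's lemma gives $\E\exp(\theta^TN'-L^2\theta^TQ\theta/2)\le1$. Averaging over $\theta\sim N(0,I/(L^2q))$ yields
\[
\E\Big[\det(I+Q/q)^{-1/2}\exp\Big(\frac{N'^T(qI+Q)^{-1}N'}{2L^2}\Big)\Big]\le1 .
\]
Under the stated conditions, Markov's inequality gives $|N'|^2\lesssim qk$. Also $|N(T)-N'|^2\le\norm QV_T\lesssim qk$.

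To insert the maxima, apply this at each dyadic time scale to the vector listing the increments of $N$ over all intervals of that scale. Its matrix $Q$ is block diagonal, with the same trace and no larger norm. Every initial time interval is a union of dyadic intervals, with at most one from each of the $O(L)$ scales.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:paths}}
The set $\HH$ is not known in advance, so we truncate in a predictable way. Let $\tilde J_{xy}=J_{xy}$ if $\{x,y\}$ is among the first $d$ edges at $x$. Let $\tilde A_{xy}=J_{xy}$ if it is among the first $d$ edges at both ends. All other entries are zero. Then $B=\tilde J_{\LL\HH}$ and $A=\tilde A_{\LL\LL}$. All statements below hold w.o.p., simultaneously for the vectors and sets involved.

\noindent{\bf Step 1: single edges.} For $k\ge1$ and $c\in\CC_k$, put
\[
g(t)=\tilde J(t)c,\qquad s_x=b^2\,\#\{y:\tilde J_{xy}c_y\ne0\}\le\eta,\qquad\Gamma_x=s_x+\max_{t\le T}g_x(t)^2 .
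\]
For every set $U$ of vertices with $s_x>0$, we have
\begin{equation}\label{eq:flat}
\sum_{x\in U}\Gamma_x/s_x\lesssim|U|+k.
\end{equation}
Indeed, the terms $b^2\sigma_x\sigma_y$ contribute at most $Ls_x\le L\sqrt{s_x}$ to $|g_x(t)|$. For the noise, condition on $\sigma$. Fix $c$, $U$, times $t_x$, candidate values of the $s_x$, and a vector $\alpha$ in a $1/2$-net of the unit sphere of $\mathbb R^U$. There are $e^{O(L(|U|+k))}$ choices. The noise part of $\sum_x\alpha_xg_x(t_x)/\sqrt{s_x}$ is a martingale with conditionally Gaussian increments. Its predictable variance is at most $2$ when the candidate values are correct and all $t_x\le T$. A union bound gives \eqref{eq:flat}.

By \eqref{eq:flat}, $\Gamma_x\lesssim s_x$ for all but $k$ vertices, and every set $U$ satisfies
\begin{equation}\label{eq:flat2}
\sum_{x\in U}\Gamma_x\lesssim\eta k+\sum_{x\in U}s_x .
\end{equation}
The last sum is at most $\eta k$ if $|U|\le d$. The same argument applies with $\tilde A$ in place of $\tilde J$, and then the last sum is at most $\eta k$ for every $U$. Sorting coordinates writes any unit vector as a sum of $O(L)$ vectors, each in $k^{-1/2}\operatorname{conv}\CC_k$ for some $k$. Hence
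\begin{equation}\label{eq:light}
\norm{B_U}^2\lesssim\eta\quad(|U|\le d),\qquad\sum_x\max_{t\le T}(\tilde A(t)\alpha)_x^2\lesssim\eta|\alpha|^2\quad\text{for all }\alpha.
\end{equation}

Next, apply Chernoff's bound to the whole array $\chi$. Any two vertex sets $S,U$ are joined by $\lesssim f|S||U|+|S|+|U|$ edges. So if $|S|\le k$, all but $k$ vertices have $\lesssim1+fk$ neighbours in $S$. Taking $S=\HH$ proves the last statement of (b).

From now on let $R\le k\le h$. We have found a set $\XX$ of at most $2k$ vertices, depending on $c$, outside which $\Gamma_x\lesssim s_x\lesssim\rho_k$. By \eqref{eq:flat2}, $\sum_{x\in\XX}\Gamma_x\lesssim\eta k$. With \eqref{eq:par2}, this gives
\begin{equation}\label{eq:sums}
\sum_{x\in U}\Gamma_x\lesssim\eta k\quad(|U|\le5h),\qquad\sum_{x\in\LL}r_x\Gamma_x\lesssim\eta^2k .
\end{equation}
The rest of (b) follows from \eqref{eq:groth}, applied to $B_U^TB_U$.

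In the remaining steps, $c\in\CC_k$ and $c'\in\CC_{k'}$ are supported on $\HH$, with $R\le k\le k'\le h$. Primes mark the objects attached to $c'$. We apply Lemma~\ref{lem:mart} to all deterministic choices of the vectors and exceptional sets, and then specialize. There are $e^{O(Lk)}$ choices of $(c,\XX)$ and $e^{O(Lk')}$ choices of $(c,\XX,c',\XX')$.

For $c^TJ(t)c'$, the edge count gives $Q\lesssim\rho_kk'\le2\eta k$. Thus
\begin{equation}\label{eq:one}
|c^TJ_{\HH\HH}c'|\lesssim\sqrt{\eta kk'}.
\end{equation}

\noindent{\bf Step 2: paths of length two.} Put $\pi_x=\sum_{a\ne a'}c_a\tilde J_{xa}\tilde J_{xa'}c'_{a'}$, so that $|\pi_x|\lesssim\sqrt{\Gamma_x\Gamma_x'}$. No edge is repeated within a term. Therefore $\sum_{x\notin\XX\cup\XX'}\pi_x$ has the form required in Lemma~\ref{lem:mart}, with
\[
Q\le C\sum_{x\notin\XX\cup\XX'}(s_x\Gamma'_x+s'_x\Gamma_x)\lesssim\rho_kb^2m\le\eta^2k.
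\]
It differs from $\sum_{x\in\LL}\pi_x$ by the terms of at most $5h$ vertices, which \eqref{eq:sums} controls. Hence
\begin{equation}\label{eq:two}
|c^T\offd(B^TB)c'|\lesssim\eta\sqrt{kk'}.
\end{equation}

We also need the vector $\phi(t)$ with coordinates
\[
\phi_y(t)=\sum_{x\notin\XX}\sum_{a\ne y}\tilde A_{yx}(t)\tilde J_{xa}(t)c_a .
\]
A new edge enters with coefficient $bg_x(t-1)e_y$ in the role of $\{x,y\}$, and $bc_a\tilde A(t-1)e_x$ in the role of $\{x,a\}$. Here $e_x$ is a coordinate vector. Using \eqref{eq:light} for the norm, we get $\tr Q\lesssim\rho_kb^2m\le\eta^2k$ and $\norm Q\lesssim\eta\rho_k\le\eta^2$. Thus
\begin{equation}\label{eq:phi}
\sum_y\max_{t\le T}\phi_y(t)^2\lesssim\eta^2k.
\end{equation}
Let $\tilde g$ be $g$ with its coordinates in $\XX$ set to zero. The coordinates of $\tilde A\tilde g-\phi$ have modulus $\lesssim\eta|c_y|$. By \eqref{eq:sums}, $|Bc-\tilde g|^2\lesssim\eta k$, where $Bc$ is extended by zero. Together with \eqref{eq:light}, this gives
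\begin{equation}\label{eq:AB}
|\tilde A\tilde g|+|ABc|\lesssim\eta\sqrt k .
\end{equation}

\noindent{\bf Step 3: paths of length three.} Let
\[
N=\sum c_a\tilde J_{xa}\tilde A_{xy}\tilde J_{ya'}c'_{a'},
\]
summed over $x\notin\XX$, $y\notin\XX'$, $a\ne y$ and $a'\ne x$. The three edges in each term are distinct. A new edge in the first, second or third position has coefficient $bc_a\phi'_x$, $bg_xg'_y$ or $b\phi_yc'_{a'}$, evaluated just before it is read. By \eqref{eq:phi},
\[
Q\lesssim\rho_k\eta^2k'+\rho_k\rho_{k'}b^2m+\rho_{k'}\eta^2k\lesssim\eta^2k,
\]
so $|N|\lesssim\eta\sqrt{kk'}$. Restoring the terms with $a=y$ or $a'=x$ turns $N$ into $\tilde g^T\tilde A\tilde g'$. By inclusion and exclusion, the change is
\[
\lesssim\eta\big(k\sqrt{\rho_{k'}}+k'\sqrt{\rho_k}+bk\big)\lesssim\eta\sqrt{kk'}.
\]
Finally, replace $\tilde g,\tilde g'$ by $Bc,Bc'$ using \eqref{eq:light} and \eqref{eq:AB}. We obtain
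\begin{equation}\label{eq:three}
|c^TB^TABc'|\lesssim\eta\sqrt{kk'}.
\end{equation}

\noindent{\bf Step 4: weights.} By \eqref{eq:sums}, \eqref{eq:one}, \eqref{eq:two}, \eqref{eq:AB} and \eqref{eq:three}, Lemma~\ref{lem:weights} applies with $\lambda\lesssim\sqrt\eta$ to each of
\[
B^T\rr B,\qquad J_{\HH\HH},\qquad\offd(B^TB),\qquad B^TA^2B,\qquad B^TAB.
\]
Let $w_a-1$ be the sum of the five resulting excess weights and $b^4\deg(a)/\eta$. Then $\tr(W-I)\le CR$. By \eqref{eq:tails}, $(B^TB)_{jj}-r_j\lesssim\sqrt\eta\,w_j$. All norms in (a) are $\lesssim\eta^{1/4}$, and (a) follows for large $C_\star$. \qed

\subsection{Proof of Lemma~\ref{lem:post}}
The argument is deterministic given \eqref{eq:tails}, \eqref{eq:mom} and Lemma~\ref{lem:paths}. Call a matrix \emph{small} if its norm is at most $C\varepsilon$. Extend $W$ by the identity on $\LL$. Let $A_0$ and $B_u$ be the blocks of $A$ and $B$ whose rows are light markers. Let $B_v$ be the block of $B$ whose rows are light individuals.

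\noindent{\bf Step 1: integrating out the light markers.} Put $\Lambda=(I+\rr)^{-1}$ on the light markers. Integrating them out of \eqref{eq:post} couples the individuals through
\[
K=\offd\big([B_u\ A_0]^T\Lambda\,[B_u\ A_0]\big).
\]
Write $\Lambda=I-(I-\Lambda)$, and note that $0\preceq I-\Lambda\preceq\rr$. By Lemma~\ref{lem:paths}(a), the matrices
\[
\offd(\hat B_u^T\Lambda\hat B_u),\qquad A_0^T\Lambda\hat B_u,\qquad\hat B_u^T\Lambda A_0\hat B_v
\]
are small. Also $\diag(A_0^T\Lambda A_0)\preceq L^2\rr$. Reading off the blocks of $K$, we conclude that
\begin{equation}\label{eq:K}
W^{-1/2}KW^{-1/2},\qquad W^{-1/2}K_{\cdot\LL}\hat B_v,\qquad\hat B_v^TK_{\LL\LL}\hat B_v\qquad\text{are small.}
\end{equation}

Let $\CS$ consist of the sample and the individuals with $w_i>2$. Then $\CS\subset\HH$ and $\sum_{i\in\CS}w_i\le CR$. Let $\NN$ contain the other individuals, and put $K_0=K_{\NN\NN}$, which is small. For light $i$, the vector $A_0e_i$ has at most $d$ nonzero entries. The bounds on $B_U$ and $A$ therefore give
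\[
(K_0^2)_{ii}\le|A_0e_i|^2\le L^2r_i .
\]
Let $\Sigma$ be the covariance bound of Lemma~\ref{lem:ising} for $K_0$. Put $\hat v=W^{1/2}v_\HH$. Let $P$ be the block of $JW^{-1/2}$ with rows in $\NN$ and columns indexed by hub markers. Its light rows form $\hat B_v$, and its other rows form a small matrix. By \eqref{eq:K} and the last display, $(\Sigma-I)P$ and $P^T(\Sigma-I)P$ are small. Moreover, $P^TP\preceq W^{-1}\rr+C\varepsilon I$. Thus
\begin{equation}\label{eq:G}
G:=I+W^{-1}\rr-P^T\Sigma P\succeq I/2 .
\end{equation}

\noindent{\bf Step 2: a subgaussian reference measure.} Define
\[
\nu_0(u_\NN,\hat v)\propto\exp\Big(\tfrac12u_\NN^TK_0u_\NN+u_\NN^TP\hat v-\tfrac12\hat v^T(I+W^{-1}\rr)\hat v\Big),
\]
and let $\omega=(u_\NN-P\hat v,\hat v)$. By Lemma~\ref{lem:ising}, the function
\[
\Theta(x)=\tfrac12x^T\Sigma x-\log\sum_{u_\NN}\exp\big(\tfrac12u_\NN^TK_0u_\NN+x^Tu_\NN\big)
\]
is convex and even. For $\theta=(\theta_1,\theta_2)$, put $q=\theta_2+P^T(\Sigma-I)\theta_1$. Summing over $u_\NN$ and completing the square gives
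\[
\nu_0\big(e^{\theta^T\omega}\big)=e^{(\theta_1^T\Sigma\theta_1+q^TG^{-1}q)/2}\,
\frac{\int e^{-y^TGy/2-\Theta(Py+x_0)}\,dy}{\int e^{-y^TGy/2-\Theta(Py)}\,dy},
\]
where $x_0=\theta_1+PG^{-1}q$. Marginals of log-concave functions are log-concave \cite{Pre}. So the numerator is an even log-concave function of $x_0$, and the ratio is at most one. By \eqref{eq:G},
\begin{equation}\label{eq:subg}
\nu_0\big(e^{\theta^T\omega}\big)\le e^{C|\theta|^2}.
\end{equation}

\noindent{\bf Step 3: comparison with the posterior.} Let $\nu$ be the posterior law of $(u_\NN,\hat v)$ given $u_\CS$. By \eqref{eq:post},
\[
\frac{d\nu}{d\nu_0}\propto\exp\Big(\ell^T\omega+\tfrac12v_\HH^T(W-I)v_\HH\Big),\qquad
\ell^T\omega:=u_\CS^T(K_{\CS\NN}u_\NN+J_{\CS\HH}v_\HH).
\]
By \eqref{eq:K} and Lemma~\ref{lem:paths}(a), $|\ell|^2\le C\sum_{i\in\CS}w_i\le CR$. The normalizing constant is at least one, by Jensen's inequality and the symmetry of $\nu_0$. Let $\mathcal K$ be the relative entropy of $\nu$ from $\nu_0$. By \eqref{eq:subg} and the Donsker--Varadhan inequality,
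\[
\mathcal K\le C\sqrt{R\mathcal K}+\tfrac12\nu\big(v_\HH^T(W-I)v_\HH\big).
\]
Solving for $\mathcal K$, averaging over $u_\CS$ and using \eqref{eq:mom}, we get $\av{\mathcal K}\lesssim R$.

It remains to express $\zeta$ through $\omega$. On light individuals, $\zeta$ consists of coordinates of $\omega$. Both $v_\HH$ and $W^{1/2}u_\HH$ are images of $(\omega,W^{1/2}u_\CS)$ under linear maps of norm at most $C$. On light markers,
\[
v_\LL-B_uu_\HH=-(I-\Lambda)\hat B_uW^{1/2}u_\HH+\Lambda A_0(u_\LL-\hat B_v\hat v)+\Lambda A_0\hat B_v\hat v+\Lambda^{1/2}y,
\]
where $y$ is an independent standard Gaussian vector. Hence $\zeta$ is the image of $(\omega,y)$ under a linear map of norm at most $C$, plus a function of $u_\CS$ of squared norm at most $CR$.

Call the first part $\zeta'$. Integrating \eqref{eq:subg} against a Gaussian gives $\nu_0(\exp(|\Pi\zeta'|^2/C))\le2^{\rank\Pi}$. One more use of the Donsker--Varadhan inequality yields
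\[
\av{|\Pi\zeta|^2}\le C\big(\rank\Pi+\av{\mathcal K}+R\big),
\]
as required. \qed

\section{Conclusion}\label{sec:conclusion}
The quadratic law $D\asymp1/\kappa^2$ for small samples holds for fixed designs, up to logarithmic factors. With rare alleles and an unlabelled panel, one preliminary round of genotyping breaks it, and further rounds gain at most logarithmic factors. We have not optimized the logarithms. Our designs use a known common frequency $f$ and equal population weights, and Design 3 needs about $\sqrt n\,\kappa^{-3/2}$ panel individuals, most of them typed once. It remains open to find the optimum for a panel of prescribed size, or for markers with varied and unknown frequencies.

\appendix
\section{Proof of Lemmas~\ref{lem:ising} and~\ref{lem:weights}}
\begin{proof}[Proof of Lemma~\ref{lem:ising}]
Let $\partial_iF$ be half the difference between the values of $F$ at $u_i=1$ and $u_i=-1$. By \cite[Theorem 1]{EKZ}, an Ising measure with interaction $0\preceq K'\prec I$ and any field satisfies
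\[
(1-\norm{K'})\Var F\le\sum_i\E\Var(F\mid u_{-i}).
\]
Taking $K'=K+I/8$ gives $\Var F\le2\E|\partial F|^2$.

Fix a vector $a$. Put $\ell=x+Ku$, $F=\sum_ia_i\tanh\ell_i$ and $y_i=a_i\tanh^2\ell_i$. For every function $H$, conditioning on $u_{-i}$ shows that
\[
\E[(u_i-\tanh\ell_i)H]=\E[(1-\tanh^2\ell_i)\,\partial_iH].
\]
Taking $H=a^Tu+F$ gives
\[
\Var(a^Tu)=\E\,(a-y)^T(a+\partial F)+\Var F.
\]
By the mean value theorem, $\partial F=K(a-y)+e$ with $|e_i|\le2\sum_kK_{ik}^2|a_k|$. Let $q=a^T\diag(K^2)a$. The Cauchy--Schwarz inequality gives $\sum_i|a_ie_i|+|e|^2\le Cq$. Since $a^Ty\ge|y|^2$,
\[
\Var(a^Tu)\le|a|^2+\E\big[-|y|^2+(a-y)^TK(a-y)+4|K(a-y)|^2\big]+Cq.
\]
Now use $2|y||Ka|\le|y|^2/2+2|Ka|^2$ and $\norm K\le1/8$. The bracket is at most $a^TKa+10|Ka|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Grothendieck's inequality states that $|\sum Q_{aa'}x_a^Ty_{a'}|\le2\norm Q_{\infty\to1}$ for vectors $x_a,y_{a'}$ of norm at most one. Sort the indices by decreasing $\Sigma_{aa}$, and split them into $O(L)$ consecutive blocks of sizes $R,R,2R,4R,\dots$, the last possibly incomplete. On a block of nominal size $k$, we have $k\Sigma_{aa}\le\tr\Sigma+R\max_{a'}\Sigma_{a'a'}$. Applying Grothendieck's inequality to each pair of blocks proves \eqref{eq:groth}.

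Let $\lambda'=CL^2\lambda$. Let $W\succeq I$ range over diagonal matrices with $\tr(W-I)=R$, and let $\Sigma\succeq0$ range over matrices of trace one. By the minimax theorem and \eqref{eq:groth},
\[
\min_W\max_\Sigma\tr\big((Q-\lambda'W)\Sigma\big)=\max_\Sigma\Big[\tr(Q\Sigma)-\lambda'\big(1+R\max_a\Sigma_{aa}\big)\Big]\le0 .
\]
Do the same for $-Q$ and add the excess weights.
\end{proof}

\end{document}
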